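# Hidden Markov Sieves: Consistency for All Ergodic Laws and Critical Growth Rates for Approximate Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report strengthens the consistency theorems of Geman, Kehagias and Künsch ([7], [10]). They estimate the law of a finite-valued ergodic process or random field by maximum likelihood over hidden nearest-neighbor models with $N+1$ states. A process must have uniformly positive conditional probabilities, a field must be Gibbs, and $N$ must grow at an unspecified rate that depends on the unknown law. We keep their models and their loss, the specific relative entropy, and prove the following.

1. The positivity and Gibbs assumptions can be dropped. With slowly growing $N$, consistency holds for every stationary ergodic law on $\mathbb Z^d$.
2. Under a coupling condition ($d=1$) or Gaussian concentration ($d\ge2$), one may take $N\approx|V|^\alpha$, where $V$ is the observed cube, for any $0<\alpha<\alpha_d$. Here
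$$\alpha_1=\tfrac13,\qquad \alpha_2=\alpha_3=\tfrac14,\qquad \alpha_d=\tfrac1d\quad(d\ge4).$$
This covers exact maximizers of the log likelihood and also approximate ones, which come within $o(|V|)$ of the maximum.
3. For approximate maximizers these exponents are sharp. Consistency fails for $\alpha_d<\alpha<1/2$, even with independent uniform data, although the number of parameters is then $o(|V|)$.
4. For $d=1$, no deterministic or data-driven choice $N=o(|V|^{1/2})$ makes exact maximum likelihood consistent for all ergodic laws.

We do not decide whether the exponents $\alpha_d$ are also sharp for exact maximizers.

The closest later work concerns $d=1$. Douc and Moulines [6] treat a fixed misspecified model. Lehéricy [11] proves an oracle inequality for penalized likelihood, with general observation spaces and a smaller remainder than ours. It assumes exponential mixing and forgetting, and allows $O(\log n)$ hidden states for $n$ observations. Aubert, Lehéricy and Reynaud-Bouret [3] need no mixing, but they evaluate the loss along the observed path and keep the transition probabilities within a logarithmic factor of uniform. For fields we know of no earlier explicit growth rate.

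Throughout, $E=\{0,\dots,M-1\}$ with $M\ge2$. The hidden states are $0,\dots,N$ with $N\ge M$, and state $x$ carries the letter $f(x)=x\bmod M$. A function of finitely many letters is *$b$-Lipschitz* if changing one letter changes it by at most $b$. Positive constants $c,C$ do not depend on $n$ or $N$.

We use Azuma's inequality (see [14]): a martingale with increments bounded by $b_i$ moves by more than $r$ with probability at most $2\exp(-r^2/(2\sum b_i^2))$. This includes functions of independent variables with bounded differences $b_i$.

## 2 The one-dimensional case

Let $Z$ be a stationary $E$-valued process with law $\mu_0$ and entropy rate $s(\mu_0)$. Let $\mathcal M_N$ be the set of transition matrices on $\{0,\dots,N\}$ with all entries at least $e^{-N}$. For $m\in\mathcal M_N$, let $\mu_m$ be the law of $\{f(X_t)\}$, where $X$ is the stationary chain with matrix $m$. For a word $w$ put $\ell_m(w)=-\log\mu_m(w)$, and define
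$$F(m)=\lim_n n^{-1}\mathbb E\,\ell_m(Z_1^n),\qquad h(\mu_0,\mu_m)=F(m)-s(\mu_0).$$
By the chain rule, $h$ is the loss in Theorem 2.1 of [7]. For $\varepsilon\ge0$ let
$$ML^\varepsilon_{N,n}=\{m\in\mathcal M_N:\ \ell_m(Z_1^n)\le\min_{m'\in\mathcal M_N}\ell_{m'}(Z_1^n)+n\varepsilon\}.$$
The estimator of [7] corresponds to $\varepsilon=0$. Explicit rates will use a coupling condition of the type introduced by Marton [13].

**(A)** There is $\kappa<\infty$ such that $|\mathbb E[G(Z_{t+1}^{t+r})\mid Z_1^t]-\mathbb EG(Z_1^r)|\le\kappa$ a.s., for all $t,r\ge1$ and all 1-Lipschitz $G$.

**Theorem 2.1** *Let $\varepsilon_n\to0$.*

*(i) If $\mu_0$ is ergodic, then for all $N_n\to\infty$ sufficiently slowly,*
$$\sup_{m\in ML^{\varepsilon_n}_{N_n,n}}h(\mu_0,\mu_m)\to0\quad a.s.$$

*(ii) Suppose that (A) holds, $N_n\to\infty$ and $\delta_n=(N_n^3\log n/n)^{1/2}\to0$. Then a.s., for all large $n$,*
$$\sup_{m\in ML^{\varepsilon_n}_{N_n,n}}h(\mu_0,\mu_m)\le\min_{m\in\mathcal M_{N_n}}h(\mu_0,\mu_m)+\varepsilon_n+C\delta_n,$$
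*and the right side tends to zero.*

**Theorem 2.2** *Let the $Z_t$ be independent and uniform. Suppose $N_n\ge n^{1/4}$ and $N_n^2\log n=o(n)$. Put $\varepsilon_n=CN_n^2\log n/n$ with $C$ large enough. Then a.s., for all large $n$,*
$$\sup_{m\in ML^{\varepsilon_n}_{N_n,n}}h(\mu_0,\mu_m)\ge cN_n^3/n .$$

**Theorem 2.3** *Let $N_n$ be a function of $Z_1^n$ whose maximum is $o(\sqrt n)$, and suppose that $N_n\to\infty$ along every periodic sequence. Then for a weakly dense $G_\delta$ set of stationary laws $\mu_0$, all ergodic,*
$$\limsup_n\ \min_{m\in ML^0_{N_n,n}}h(\mu_0,\mu_m)=\infty\quad a.s.$$

**Remarks.**

1. "Sufficiently slowly" means $N_n\le N_n^*$, for some $N_n^*\uparrow\infty$ depending on $\mu_0$.
2. Condition (A) holds if the $\phi$-mixing coefficients are summable. Indeed, replacing letters by 0 one at a time writes $G$ as a constant plus $\sum_jG_j(z_j,\dots,z_r)$ with $|G_j|\le1$, so $\kappa=2\sum_j\phi(j)$ works. This includes all functions of irreducible aperiodic finite Markov chains.
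3. The requirement $N_n\to\infty$ in Theorem 2.3 excludes no consistent rule. Under $\mu_m$ every letter has conditional probability at most $1-e^{-N}$, so $h(\mu_0,\mu_m)\ge e^{-N}$ when $\mu_0$ is periodic.

### 2.1 Two basic lemmas

Following [7], we separate the stochastic error from the approximation error. The exponent $1/3$ comes from allowing a relative error in part (ii) of the first lemma.

**Lemma 2.1.1** *(i) If $\mu_0$ is ergodic and $N_n\to\infty$ sufficiently slowly, then $\sup_{m\in\mathcal M_{N_n}}|n^{-1}\ell_m(Z_1^n)-F(m)|\to0$ a.s.*

*(ii) Under the assumptions of Theorem 2.1(ii), a.s. for all large $n$,*
$$n^{-1}\ell_m(Z_1^n)\ge(1-3\delta_n)F(m)-C\delta_n\quad\text{for all }m\in\mathcal M_{N_n},$$
*and $\min_m n^{-1}\ell_m(Z_1^n)\le\min_mF(m)+C\delta_n$.*

**Lemma 2.1.2** *For every stationary $\mu_0$, $\min_{m\in\mathcal M_N}F(m)\to s(\mu_0)$ as $N\to\infty$.*

Grant the lemmas and take $m\in ML^{\varepsilon_n}_{N_n,n}$. In case (i), $F(m)\le\min F+\varepsilon_n+o(1)$ uniformly in $m$, and $\min F\to s(\mu_0)$. In case (ii),
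$$(1-3\delta_n)F(m)\le\min F+\varepsilon_n+C\delta_n .$$
In particular $F(m)\le2\log M$ for large $n$, so $3\delta_nF(m)$ can be absorbed into $C\delta_n$. This proves Theorem 2.1.

### 2.2 Proof of Lemma 2.1.1

**Lemma 2.2.1** *Let $m\in\mathcal M_N$, let $v,w$ be words and let $y$ be a letter.*

*(i) $|\ell_m(vw)-\ell_m(v)-\ell_m(w)|\le N$ and $0\le\ell_m(vy)-\ell_m(v)\le N$.*

*(ii) $\ell_m$ is $2N$-Lipschitz.*

*(iii) $F(m)$ exists, lies in $[0,N]$, and satisfies $|\mathbb E\ell_m(Z_1^n)-nF(m)|\le N$. It is affine in $\mu_0$ and jointly continuous in $(\mu_0,m)$.*

*(iv) For $n\ge N$ there is a net of at most $\exp(CN^2\log n)$ matrices in $\mathcal M_N$ with the following property. For each $m$, some $m'$ in the net has $|F(m)-F(m')|\le1/n$ and $|\ell_m-\ell_{m'}|\le N+1$ on $E^n$.*

**Proof.** The stationary law has all entries in $[e^{-N},1]$, and so does the law of the next hidden state given $v$. This gives (i). For (ii), note that
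$$\sum_{j:f(j)=y}m_{ij}m_{jk}\ge e^{-2N}\ge e^{-2N}\sum_jm_{ij}m_{jk}.$$
By (i), $\mathbb E\ell_m(Z_1^n)+N$ is subadditive and $\mathbb E\ell_m(Z_1^n)-N$ is superadditive. This gives (iii), since the convergence is then uniform in $(\mu_0,m)$.

For (iv), classify matrices by the integers $\lfloor-n\log m_{ij}\rfloor$ and keep one from each class. Within a class, comparing hidden paths one by one gives $|\ell_m(w)-\ell_{m'}(w)|\le N+|w|/n$. □

*Part (i) of Lemma 2.1.1.* Fix $N$ and $k$. Cut $Z_1^n$ into blocks of length $k$ with each of the $k$ possible offsets, and average. Lemma 2.2.1(i) gives
$$\Big|\ell_m(Z_1^n)-\frac1k\sum_{t=0}^{n-k}\ell_m(Z_{t+1}^{t+k})\Big|\le N(n/k+1+2k).$$
The frequencies of words of length $k$ converge a.s., and $0\le\ell_m\le kN$ on these words. Hence
$$U_{N,n}=\sup_{m\in\mathcal M_N}|n^{-1}\ell_m(Z_1^n)-F(m)|$$
has upper limit at most $2N/k$. Since $k$ is arbitrary, $U_{N,n}\to0$ a.s.

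Now use the diagonal argument of [7]. Choose $n_N$ strictly increasing with
$$\mathbb P\Big(\sup_{n\ge n_N}\max_{N'\le N}U_{N',n}>1/N\Big)<2^{-N},$$
and put $N_n^*=\max\{N:n_N\le n\}$ for large $n$. By Borel–Cantelli, $\max_{N\le N_n^*}U_{N,n}\to0$ a.s.

*Part (ii).* Fix $n$ and $m$, and write $N=N_n$, $F=F(m)$ and $\delta=\delta_n\le1/4$. For $0\le t\le n$ put
$$A_t=\ell_m(Z_1^t),\qquad R_t=\mathbb E[A_n-A_t\mid Z_1^t]-(n-t)F.$$
Lemma 2.2.1(i)–(iii) and (A) give $|R_t|\le D:=2(\kappa+1)N$. Also $R_n=0$. The increment $a=A_{t+1}-A_t$ lies in $[0,N]$ and satisfies
$$\mathbb E[a+R_{t+1}\mid Z_1^t]=R_t+F. \tag{1}$$

Set $\lambda=\delta/D$ and $\theta=(1-2\delta)\lambda$. Then $e^{-\lambda a}\le1-(1-\delta)\lambda a$ and $|\theta R_{t+1}|\le\delta$. Because $a\ge0$,
$$e^{-\lambda a}(1-\theta R_{t+1})\le1-\theta R_{t+1}-(1-\delta)^2\lambda a\le1-\theta(a+R_{t+1}).$$
By (1), the conditional mean of the right side is
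$$1-\theta R_t-\theta F\le(1-\theta R_t)\Big(1-\frac{\theta F}{1+\delta}\Big)\le(1-\theta R_t)e^{-(1-3\delta)\lambda F}.$$
Iterating gives $\mathbb Ee^{-\lambda A_n}\le2e^{-(1-3\delta)\lambda nF}$. Therefore
$$\mathbb P\big(A_n\le(1-3\delta)nF-xD/\delta\big)\le2e^{-x}.$$
Take $x=CN^2\log n$, with $C$ so large that these probabilities sum to at most $n^{-2}$ over the net. Since $xD/(n\delta)=O(\delta)$ and $N/n=O(\delta)$, Borel–Cantelli and Lemma 2.2.1(iv) give the first assertion.

For the second, let $m$ minimize $F$. By (1), $A_t+R_t-tF$ is a martingale with increments bounded by $3D$. Azuma's inequality and Borel–Cantelli give, a.s. for large $n$,
$$A_n\le nF+CN\sqrt{n\log n}\le n(F+C\delta).\qquad\square$$

### 2.3 Proof of Lemma 2.1.2

Put $\eta=(N+1)e^{-N}$. The elements of $\mathcal M_N$ are exactly the matrices
$$m_{ij}=(1-\eta)q_{ij}+e^{-N},\qquad q\text{ stochastic}. \tag{2}$$
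Thus at each step the chain *resets* to a uniform state with probability $\eta$, and otherwise follows $q$.

A *machine* is a finite set $\mathcal C$ of controls with a kernel $P(y,c'\mid c)$, the probability of emitting $y$ and moving from control $c$ to control $c'$. Suppose $M|\mathcal C|\le N+1$. Assign a control to every hidden state so that each pair $(y,c)$ is the letter and control of some state $x(y,c)$. Let $q$ move from any state with control $c$ to $x(y,c')$ with probability $P(y,c'\mid c)$. The matrix (2) then satisfies
$$\mu_m(w)\ge e^{-N}(1-\eta)^{|w|}P(w\mid c) \tag{3}$$
for every $c$, where $P(w\mid c)$ is the probability that the machine emits $w$ when started at $c$.

Take $\mathcal C=E^k$. Let the machine remember its last $k$ letters and emit the next with its conditional probability under $\mu_0$, defined arbitrarily on null contexts. Apply (3) with $w=Z_1^n$ and $c=Z_{1-k}^0$, and take expectations. This gives
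$$F(m)\le H(Z_1\mid Z_{1-k}^0)-\log(1-\eta),$$
where $H$ is Shannon entropy. Let $N\to\infty$ and then $k\to\infty$. Since always $F\ge s(\mu_0)$, the lemma follows. □

### 2.4 Proof of Theorem 2.2

For fixed $m$ we have $\mathbb E[M^n\mu_m(Z_1^n)]=1$. Markov's inequality on the net of Lemma 2.2.1(iv) shows that a.s., for large $n$,
$$\min_m\ell_m(Z_1^n)\ge n\log M-CN^2\log n. \tag{4}$$
We construct a model that nearly attains this bound. It memorizes about $N^2$ words of the sample, and on new data it pays about $N$ each time it meets an unfamiliar one.

Let $k$ be the largest integer with $8M^{k+1}\le N+1$. Let $L=M^{a+1}$ be the least power of $M$ that is at least $8n/M^{2k}$. Then $L\asymp n/N^2$, $L/\log n\to\infty$, and $a,k=O(\log n)$.

A *marker* is an occurrence of $0^a1$. Markers cannot overlap, so their number $J$ in $Z_1^n$ satisfies
$$\mathbb E2^J=\sum_j\mathbb E\binom Jj\le\sum_j\binom njL^{-j}\le e^{n/L}.$$
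Hence $J\le2n/L\le M^{2k}/4$ a.s. for large $n$.

Let $B\subset E^{2k}$ consist of the words that follow these markers in $Z$, together with all words ending in $0^k$. Then $|B|\le M^{2k}/2$. (Using a few letters beyond time $n$ is harmless, since we claim only that a bad matrix exists.)

The machine emits uniform letters and counts consecutive zeros, up to a maximum of $a$. When it emits a 1 at count $a$, it starts a *check*. It emits a uniform $u\in E^k$, chooses $v$ uniformly subject to $uv\in B$, emits $v$, and returns to count 0.

During a check the machine remembers only the part of $u$ already emitted, or the part of $v$ still to be emitted. So $|\mathcal C|\le a+1+4M^k$, and for large $n$ it defines a matrix $m\in\mathcal M_N$. Started at count 0, it emits $Z_1^n$ with probability at least $M^{-n-k}$. By (3), $\ell_m(Z_1^n)\le n\log M+CN$. By (4), $m\in ML^{\varepsilon_n}_{N,n}$.

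Now fix $B$ and let $z$ be a new uniform sequence. Put $b=2a+4k$. Call $t$ a *trap* if

- a marker ends at $t$,
- no marker ends in $[t-b,t-a-1]$, and
- $z_{t+1}^{t+2k}\notin B$.

These conditions involve disjoint coordinates, so a trap has probability at least $L^{-1}(1-b/L)/2\ge1/(3L)$. Distinct traps are more than $b$ apart, so their windows $[t-2a-2k,\,t+2k]$ are disjoint.

To emit $z$, the chain must reset in the window of every trap. Suppose it does not. A check in progress after time $t-a-1$ would have been started by a marker ending in $[t-a-2k,t-a-1]$, and there is none. So the machine is counting at that time, and it starts a check at $t$. It then emits a word of $B$, a contradiction.

Let $\nu$ be the output law when the reset probability is raised to $\sqrt\eta$ and the initial law is kept. If $z_1^T$ contains $I$ trap windows, comparing the probabilities of each set of reset times gives
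$$\mu_m(z_1^T)\le\eta^{I/2}(1+\sqrt\eta)^T\,\nu(z_1^T).$$
Since $\mathbb E[-\log\nu(z_1^T)]\ge T\log M$, letting $T\to\infty$ yields
$$h(\mu_0,\mu_m)\ge\frac{\log(1/\eta)}{6L}-\sqrt\eta\ge cN^3/n.\qquad\square$$

### 2.5 Proof of Theorem 2.3

Write $F(\mu,m)$ to display the true law, and let $\lambda$ be the uniform product law.

**Lemma 2.5.1** *Let $\pi$ be a periodic sequence containing every letter, and let $N\to\infty$ with $N=o(\sqrt n)$. Then $F(\lambda,m)\to\infty$, uniformly over the minimizers $m\in\mathcal M_N$ of $\ell_m(\pi_1^n)$.*

**Proof.** Let $p$ be the least period. Constants may depend on $p$.

We first exhibit a good matrix. Give every hidden state $x$ a phase $t\in\mathbb Z/p$ with $\pi_t=f(x)$, using all phases. Let $s_t$ be the fraction of states of phase $t$. Let $q$ advance the phase by one, and define $m$ by (2). The stationary probabilities of the phases satisfy $P_{t+1}=(1-\eta)P_t+\eta s_{t+1}$, so $P_t=1/p+O(\eta)$. Moreover $\mu_m(\pi_1^n)\ge P_1\prod_{t=2}^n(1-\eta+\eta s_t)$. Therefore
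$$\min_m\ell_m(\pi_1^n)\le\log p+n\eta\big[1-1/p+C(1/n+\eta)\big]. \tag{5}$$

Now let $m$ be arbitrary, with $q$ as in (2). The $p$ words $\pi_t^{t+p-1}$ are distinct. Call all other words of length $p$ *foreign*. Let $\sigma_t$ be the probability that the $q$-chain with a uniform first state spells $\pi_t^{t+p-1}$. Then $\beta=1-\sum_{t=1}^p\sigma_t$ is its probability of spelling a foreign word.

Take a multiple $T$ of $p$ with $T\asymp\min(\sqrt n,\eta^{-1/2})$, and consider a stretch of $T$ consecutive times. The $m$-chain fails to follow $\pi$ there if it resets exactly once, at a time $t$ not among the last $p-1$, and then spells a word other than $\pi_t^{t+p-1}$. Given any past, this has probability at least
$$\eta(1-\eta T)\big[T(1-1/p+\beta/p)-p\big].$$
Also $\mu_m(\pi_1^{2p})\le1/p$ by stationarity, because $\pi_1^{2p}$ contains all $p$ words. Using the next $\lfloor(n-2p)/T\rfloor$ stretches, we obtain
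$$\ell_m(\pi_1^n)\ge\log p+n\eta\big[1-1/p+\beta/p-C(1/T+\eta T+T/n)\big].$$
For a minimizer, comparison with (5) gives $\beta\le C(n^{-1/2}+\eta^{1/2})$.

Thus from any first state, the $m$-chain spells a foreign word with probability at most $\omega=(N+1)\beta+p\eta$, and $\omega\to0$. Under $\lambda$, a block of length $p$ is foreign with probability $1-pM^{-p}\ge1/2$. Hence $F(\lambda,m)\ge\log(1/\omega)/(2p)\to\infty$. □

Among the stationary laws with the weak topology, the laws on periodic orbits are dense and the ergodic laws form a dense $G_\delta$ (Parthasarathy [15]). The orbits may be required to contain every letter: repeat a period many times and append the alphabet.

Let $O_j$ be the set of stationary $\mu$ such that, for some $n\ge j$,
$$\mu\Big(\min_{m\in ML^0_{N_n,n}}F(\mu,m)>j\Big)>1-1/j.$$
This set is open by Lemma 2.2.1(iii), since each of the finitely many samples has a compact set of maximizers that does not depend on $\mu$.

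Let $\mu_\pi$ be the law on the orbit of a sequence $\pi$ as in Lemma 2.5.1, and put $\mu=(1-\alpha)\mu_\pi+\alpha\lambda$ with $0<\alpha<1/j$. Since $F(\mu,m)\ge\alpha F(\lambda,m)$, the lemma, applied to each shift of $\pi$, shows that $\mu\in O_j$. So $O_j$ is dense.

By Baire's theorem, the ergodic laws in $\bigcap_jO_j$ form a dense $G_\delta$. Under such a law the displayed events have probabilities tending to one, so a.s. infinitely many of them occur. Finally, $h\ge F-\log M$. □

## 3 The general case

### 3.1 Hidden Gibbs measures

Let $Z$ be a stationary $E$-valued field on $\mathbb Z^d$, with law $\mu_0$ and specific entropy $s(\mu_0)$. Put $\Lambda_n=\{0,\dots,n-1\}^d$. A *bond* is a pair $(t,t+e_i)$, and $\partial V$ is the outer boundary of $V$.

The sieve $\mathcal P_N$ consists of the potentials $\Psi=(\Psi_0,\dots,\Psi_d)$ on $\{0,\dots,N\}$ with all values in $[-N,N]$. A site contributes energy $\Psi_0(x_t)$ and a bond contributes $\Psi_i(x_t,x_{t+e_i})$. Configurations have weight $e^{-\text{energy}}$. Let $\mathcal H(\Psi)$ be the set of images under $f$ of the stationary Gibbs measures for $\Psi$. The loss is
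$$h(\mu_0,\mu)=\lim_n n^{-d}\,\mathbb E\log\frac{\mu_0(Z_{\Lambda_n})}{\mu(Z_{\Lambda_n})}.$$
Lemma 3.4.1 shows that this limit exists and equals $F(\Psi)-s(\mu_0)$, for a number $F(\Psi)$ that is the same for all $\mu\in\mathcal H(\Psi)$.

As in [7], $L_V(\Psi,z,x)$ is the log probability of the letters $z_V$ under the Gibbs distribution in $V$ with boundary condition $x$.

We also need free boundary conditions. Let $Q_V$ be the total weight of all hidden configurations on $V$, counting only bonds inside $V$. Let $Q_V(z)$ be the total weight of those with letters $z_V$. Put
$$\ell_V(\Psi,z)=\log Q_V-\log Q_V(z)\ge0.$$

### 3.2 Main result

Let $ML^\varepsilon_{N,V}(x)$ be the set of $\Psi\in\mathcal P_N$ for which $L_V(\Psi,Z,x)$ is within $\varepsilon|V|$ of its maximum, and define
$$\Delta(N,V,\varepsilon)=\sup_x\ \sup_{\Psi\in ML^\varepsilon_{N,V}(x)}\ \sup_{\mu\in\mathcal H(\Psi)}h(\mu_0,\mu).$$

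Call finite windows $V_n$ *averaging* if $|\partial V_n|/|V_n|\to0$ and the frequency in $V_n$ of every finite pattern converges a.s. to its probability. For ergodic $\mu_0$, the cubes $\Lambda_n$ are averaging. Explicit rates will use the following condition, where $\rho>0$.

**(B$_\rho$)** There is $\kappa<\infty$ such that $\mathbb P(|G-\mathbb EG|>rn^{d/2})\le\kappa e^{-r^\rho/\kappa}$ for all $n$, all $r>0$ and all 1-Lipschitz functions $G$ of $Z_{\Lambda_n}$.

**Theorem 3.1** *Let $\varepsilon_n\to0$.*

*(i) Let $\mu_0$ be any stationary ergodic law, and let $V_n$ be averaging. Then $\Delta(N_n,V_n,\varepsilon_n)\to0$ a.s. for all $N_n\to\infty$ sufficiently slowly.*

*(ii) Suppose that (B$_\rho$) holds, $N_n\to\infty$ and*
$$\delta_n=\frac{N_n}{n}+\frac{N_n(N_n^2\log n)^{1/\rho}}{n^{d/2}}\to0.$$
*Then a.s., for all large $n$,*
$$\Delta(N_n,\Lambda_n,\varepsilon_n)\le\min_{\Psi\in\mathcal P_{N_n}}F(\Psi)-s(\mu_0)+\varepsilon_n+C\delta_n,$$
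*and the right side tends to zero.*

**Theorem 3.2** *Let $d\ge2$, let the $Z_t$ be independent and uniform, and suppose $N_n^2\log n=o(n^d)$. There is a deterministic sequence $\varepsilon_n\to0$ for which the following hold a.s.*

*(i) If $\limsup N_n/n>0$, then $\limsup\Delta(N_n,\Lambda_n,\varepsilon_n)>0$.*

*(ii) If $d\in\{2,3\}$, $N_n=o(n)$ and $N_n\ge n^{d/4}(\log n)^7$, then $\Delta(N_n,\Lambda_n,\varepsilon_n)\to\infty$.*

**Remarks.**

1. For $\rho=2$, the condition $\delta_n\to0$ says that $N_n=o(n)$ and $N_n^4\log n=o(n^d)$. With Theorem 3.2 this gives $\alpha_d=\min(1/4,1/d)$ for $d\ge2$. For $d\ge5$ no logarithmic gap remains, since the condition reduces to $N_n=o(n)$.
2. Condition (B$_2$) holds for product measures, under Dobrushin's uniqueness condition [9], and for the ferromagnetic Ising model above the critical temperature [5]. For the Ising plus phase at sufficiently low temperature, (B$_\rho$) holds with some $\rho>0$ [4].
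3. The proof in [7] also uses the pointwise ergodic theorem along $V_n$. That theorem holds for all tempered Følner sequences [12]. If only $|\partial V_n|/|V_n|\to0$ is assumed, the mean ergodic theorem and the proof below give Theorem 3.1(i) in probability.

### 3.3 Two basic lemmas

Put
$$U(N,V)=\sup_{\Psi\in\mathcal P_N}\sup_x\big||V|^{-1}L_V(\Psi,Z,x)+F(\Psi)\big|.$$

**Lemma 3.3.1** *Under the assumptions of Theorem 3.1(i), $U(N_n,V_n)\to0$ a.s. for all $N_n\to\infty$ sufficiently slowly. Under those of Theorem 3.1(ii), $U(N_n,\Lambda_n)\le C\delta_n$ a.s. for all large $n$.*

**Lemma 3.3.2** *For every stationary $\mu_0$, $\min_{\Psi\in\mathcal P_N}F(\Psi)\to s(\mu_0)$ as $N\to\infty$.*

Every $\Psi\in ML^\varepsilon_{N,V}(x)$ satisfies $F(\Psi)\le\min F+\varepsilon+2U(N,V)$. So the two lemmas imply Theorem 3.1.

### 3.4 Proof of the first basic lemma

Parts (i)–(iii) of the next lemma are versions of Lemma 3.4.1 of [7].

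**Lemma 3.4.1** *Let $\Psi,\Psi'\in\mathcal P_N$.*

*(i) $|L_V(\Psi,z,x)+\ell_V(\Psi,z)|\le4dN|\partial V|$. The same holds with $\log\mu(z_V)$ in place of $L_V$, for $\mu\in\mathcal H(\Psi)$.*

*(ii) If $V$ is partitioned into sets $W$, and $b$ bonds join different sets, then $|\ell_V-\sum_W\ell_W|\le2Nb$.*

*(iii) Replacing $\Psi$ by $\Psi'$ changes $\ell_V$ and $L_V$ by at most $2(2d+1)|V|\,\|\Psi-\Psi'\|_\infty$.*

*(iv) $\ell_V(\Psi,\cdot)$ is $(4d+3)N$-Lipschitz, and $\ell_V\le CN|V|$.*

*(v) There is a number $F(\Psi)$ with $|k^{-d}\mathbb E\ell_{\Lambda_k}(\Psi,Z)-F(\Psi)|\le2dN/k$ for all $k$. Moreover $h(\mu_0,\mu)=F(\Psi)-s(\mu_0)$ for all $\mu\in\mathcal H(\Psi)$.*

**Proof.** If all energies change by at most $a$, then log probabilities change by at most $2a$. This gives (i)–(iii), once we note that $\mu(z_V)$ is an average of $e^{L_V}$ over boundary conditions.

For (iv), fix the hidden states off a site $t$. The factors involving $t$, summed over the states with any given letter, total between $e^{-(2d+1)N}$ and $(N+1)e^{(2d+1)N}$. This gives the Lipschitz bound. The upper bound follows because some $z$ has $\ell_V\le|V|\log M$.

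For (v), let $a_k=k^{-d}\mathbb E\ell_{\Lambda_k}$. By (ii), $|a_{jk}-a_k|\le2dN/k$. Exchanging $j$ and $k$ shows that $(a_k)$ is Cauchy, and letting $j\to\infty$ gives the bound. The formula for $h$ follows from (i). □

Fix $N$ and $k$. For each of the $k^d$ grids of cubes of side $k$, partition $V$ into full cubes and single sites. Averaging Lemma 3.4.1(ii) over the grids gives
$$\Big|\ell_V-k^{-d}\sum_{t:\,t+\Lambda_k\subset V}\ell_{t+\Lambda_k}\Big|\le2dN|V|/k+C_kN|\partial V|.$$
For averaging windows, parts (i), (iv) and (v) now yield $\limsup_nU(N,V_n)\le4dN/k$ a.s. Hence $U(N,V_n)\to0$ a.s., and the diagonal argument of §2.2 proves the first assertion of Lemma 3.3.1.

For the second, take a net of mesh $1/n$ in $\mathcal P_N$ for the supremum norm. It needs at most $\exp(CN^2\log n)$ elements. Apply (B$_\rho$) to $\ell_{\Lambda_n}/((4d+3)N)$, with $r=(C'N^2\log n)^{1/\rho}$ and $C'$ large. Outside an event of probability $n^{-2}$,
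$$n^{-d}|\ell_{\Lambda_n}-\mathbb E\ell_{\Lambda_n}|\le C\delta_n$$
on the whole net. Parts (i), (iii) and (v) add an error $O(N/n)$, and Borel–Cantelli completes the proof. □

### 3.5 Proof of the second basic lemma

As in [7], we store blocks of letters in the hidden states and penalize disagreement between neighbors. We apply this to the independent-block approximation of ergodic theory (see [16]), which needs no Gibbs property.

A *tile system* is a finite set $A$ of tiles, each with a letter and a site energy in $[0,N]$, together with a set of admissible pairs of tiles for each direction. If $M|A|\le N+1$, identify the tiles with distinct hidden states carrying the right letters. Give the unused states site energy 0. Give admissible pairs bond energy 0, and all other pairs of states bond energy $N$. This defines a potential $\Psi\in\mathcal P_N$.

Let $W_j$ be the total weight of the configurations on $\Lambda_j$ whose bonds are all admissible.

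**Lemma 3.5.1** *If $j\ge2$ and $(N+1)^{j^d}\le e^N$, then for all $n$*
$$\log Q_{\Lambda_n}\le(n/j)^d\log(W_j+1)+djn^{d-1}\log(N+1).$$

**Proof.** Every other configuration on $\Lambda_j$ has weight at most $e^{-N}$, so $Q_{\Lambda_j}\le W_j+1$. Bond energies are nonnegative, so deleting bonds can only increase $Q$. Now cut $\Lambda_n$ into cubes of side $j$ and at most $djn^{d-1}$ single sites. □

Fix $k\ge2$, and put $p(w)=(\mu_0(w)+M^{-k^d})/2$ for $w\in E^{\Lambda_k}$. The tiles are the pairs $(r,w)\in\Lambda_k\times E^{\Lambda_k}$, with letter $w_r$. The site energy is $-\log p(w)$ if $r=0$, and 0 otherwise. The pair $(r,w),(r',w')$ is admissible in direction $i$ if $r'=r+e_i\bmod k$, and either $r_i=k-1$ or $w'=w$.

An admissible configuration on $\Lambda_j$ consists of a grid of cubes of side $k$ and one block $w$ for each cube meeting $\Lambda_j$. Summing over $w$ gives 1 for a cube inside $\Lambda_j$, and at most $M^{k^d}$ for any other cube. Hence $\log(W_j+1)\le C_kj^{d-1}$.

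If $k$ divides $n$, then $Q_{\Lambda_n}(z)$ is at least the product of $p$ over the blocks of $z$. So Lemma 3.5.1 gives, for large $N$,
$$F(\Psi)\le C_k/j+k^{-d}\big(H(Z_{\Lambda_k})+\log2\big).$$
Let $N$, $j$ and $k$ tend to infinity in that order. Since $F\ge s(\mu_0)$, Lemma 3.3.2 follows. □

### 3.6 Proof of Theorem 3.2(i)

In both parts of the theorem we use the boundary condition $x\equiv0$. As in (4), Markov's inequality on the net of §3.4 shows that a.s., for large $n$,
$$\max_\Psi L_{\Lambda_n}(\Psi,Z,0)\le-n^d\log M+C(N^2\log n+n^{d-1}).$$
It therefore suffices to find potentials with the stated loss and with
$$L_{\Lambda_n}(\Psi,Z,0)\ge-n^d(\log M+o(1)), \tag{6}$$
where the $o(1)$ is deterministic.

For (i) we let the boundary hold the model in a phase that disappears in infinite volume. Choose $a\in(0,1]$ and a subsequence on which $N\ge2an$. The tiles are the states $0,\dots,M-1$, with site energy $\log M+a$, and the state $*=M$, with letter 0 and site energy 0. Two tiles are admissible if both or neither are $*$.

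Consider one line of $n$ sites in direction $e_1$, with boundary state 0 at both ends. Its admissible configurations have total weight $e^{-an}$. A set of $i\ge1$ inadmissible bonds cuts it into $i+1$ runs, each of total weight at most $N+1$. For large $n$, the partition function of the line is thus at most
$$e^{-an}+\sum_{i\ge1}(n+1)^i(N+1)^{i+1}e^{-Ni}\le e^{-an}+e^{-N/2}\le2e^{-an}.$$
Deleting the bonds in the other directions bounds the partition function of $\Lambda_n$ with boundary condition 0 by $(2e^{-an})^{n^{d-1}}$. The hidden configuration equal to $Z$ has weight $(Me^a)^{-n^d}$. This proves (6).

With free boundary, the configuration with $*$ everywhere gives $Q_V\ge1$. Fix $j\ge2$ and let $I$ be a segment of $j$ sites. Then
$$Q_I(z)\le(Me^a)^{-j}+1_{[z_I\equiv0]}+(N+1)^je^{-N}.$$
For large $N$ this is at most 3, and at most $2(Me^a)^{-j}$ if $z_I\not\equiv0$. Cutting large cubes into such segments gives
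$$F(\Psi)\ge(1-M^{-j})(\log M+a)-j^{-1}\log3.$$
Since $j$ is arbitrary, the loss has lower limit at least $a$ along the subsequence. □

### 3.7 Proof of Theorem 3.2(ii)

The model will assign a charge $\pm1$ to each small cell by looking up its letters in a table. A hidden flow must supply the negative cells from the positive ones. We choose the table so that the total charge is nonnegative on the sample, but has slightly negative mean on new data. The deficit then forces many inadmissible bonds.

A *flow* on the torus $(\mathbb Z/m)^d$ assigns a real number $\varphi_i(c)$ to each edge $(c,c+e_i)$. Its divergence is
$$\operatorname{div}\varphi(c)=\sum_i\big(\varphi_i(c)-\varphi_i(c-e_i)\big).$$
The next lemma uses the Poisson-equation method from optimal matching ([1], [2]).

**Lemma 3.7.1** *Let $d\ge2$ and $m\ge3$. Let $(q(c))$ be exchangeable random signs on $(\mathbb Z/m)^d$, with average $\bar q$. With probability at least $1-m^{-2}$, there is a flow with $\operatorname{div}\varphi=q-\bar q$ and $\|\varphi\|_\infty\le C_0\log m$. The constant $C_0$ depends only on $d$.*

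**Proof.** For an integer frequency $\xi\in(-m/2,m/2]^d$ put $\omega_i=\exp(2\pi\sqrt{-1}\,\xi_i/m)$ and
$$\lambda(\xi)=\sum_i|1-\omega_i|^2\ge16|\xi|^2/m^2.$$
Let $w_i$ be the real kernel whose Fourier multiplier is $(1-\omega_i)/\lambda(\xi)$ for $\xi\ne0$, and 0 for $\xi=0$. The flow $\varphi_i=w_i*q$ has divergence $q-\bar q$. Also $\sum_cw_i(c)=0$, and by Parseval's identity
$$\sum_cw_i(c)^2\le m^{-d}\sum_{\xi\ne0}\lambda(\xi)^{-1}\le C\log m.$$
For independent signs with any common bias, Azuma's inequality therefore gives $\mathbb P(|\varphi_i(c)|>r)\le2\exp(-r^2/(C\log m))$.

Given that $j$ signs are positive, $q$ has the law of independent signs, positive with probability $j/m^d$, conditioned to have $j$ positive values. Since $j$ is a mode of this binomial law, the conditioning event has probability at least $1/(m^d+1)$. A union bound over the $dm^d$ edges, with $r=C_0\log m$, finishes the proof. □

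*Parameters.* Put $R=\lceil C_0\log n\rceil$, and let $k$ be the largest integer with
$$M^{k+2}(2k)^d(2R+1)^{2d}\le N+1.$$
Put $K=M^{2k}$, $m=\lceil n/(2k)\rceil$, $T=m^d$ and $\gamma=\sqrt{K/T}/32$. Then
$$k\asymp\log n,\qquad M^k\asymp N(\log n)^{-3d},\qquad\gamma\asymp Nn^{-d/2}(\log n)^{-5d/2}.$$
The assumptions on $N$ and $d$ give $\gamma\to0$, $K\gamma\to\infty$ and
$$\frac{N\gamma}{Rk^d}\asymp\frac{N^2}{n^{d/2}(\log n)^{1+7d/2}}\ge(\log n)^{5/2}. \tag{7}$$

*The charges.* A *cell* is a cube $t+\Lambda_{2k}$. Its *address* is the word formed by the letters at $t,t+e_1,\dots,t+(2k-1)e_1$.

The $T$ cells with corners $2kc$, $c\in\Lambda_m$, cover $\Lambda_n$. (As in §2.4, we may use letters of $Z$ outside the window.) Their addresses are independent and uniform on $K$ values. Let $\hat p$ be their empirical law, and let $\tau$ be its total variation distance from the uniform law.

The count of any one address has variance $\sigma^2\ge T/(2K)\ge1/2$ and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality its mean absolute deviation is at least $\sigma/\sqrt5$. Hence $\mathbb E\tau\ge\sqrt{K/T}/7$. Changing one address changes $\tau$ by at most $1/T$, so $\tau\ge\sqrt{K/T}/8=4\gamma$ with probability at least $1-2e^{-cK}$.

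Order the addresses by decreasing count, breaking ties lexicographically. Let $g=1$ on the first $i_0=\lfloor(1-\gamma)K/2\rfloor$ addresses, and $g=-1$ on the rest. The mean of $g$ under the uniform law is at most $-\gamma$.

The function $i\mapsto\hat p(\text{first }i\text{ addresses})-i/K$ is concave, vanishes at 0 and $K$, and has maximum $\tau$. Since $K/4\le i_0\le K/2$, its value at $i_0$ is at least $\tau/4$. So when $\tau\ge4\gamma$,
$$\hat p(g=1)\ge(1-\gamma)/2-1/K+\gamma\ge1/2 .$$

The *charge* of a cell is the value of $g$ at its address. Since $g$ depends only on the counts, the charges $q(c)$ of our $T$ cells are exchangeable. By Lemma 3.7.1 and Borel–Cantelli, a.s. for large $n$ we have $\bar q\ge0$, and there is a flow with
$$\|\varphi\|_\infty\le R,\qquad\operatorname{div}\varphi\le q. \tag{8}$$
The incidence matrix of a directed graph is totally unimodular, so the polytope (8) has integer vertices [8]. We take $\varphi$ integer valued.

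*The potential.* A tile is a quadruple $(y,r,w,\psi)$. It consists of a letter $y$, a position $r\in\Lambda_{2k}$, a word $w=w_0\cdots w_{k-1}$, and integers $\psi_i^\pm\in[-R,R]$ for $1\le i\le d$. If $r=le_1$, we require $y=w_{l\bmod k}$. All site energies are 0.

Two tiles, the second written with primes, are admissible in direction $i$ if $r'=r+e_i\bmod2k$ and the relevant one of these conditions holds:

- If $r_i=2k-1$, then $\psi_i^+=\psi_i'^-$.
- If $i=1$ and $r_1=k-1$, then $\psi=\psi'$ and $\sum_l(\psi_l^+-\psi_l^-)\le g(ww')$.
- In all other cases, $\psi=\psi'$ and $w=w'$.

Thus each half of a cell stores half of its address, adjacent cells agree on the flow between them, and the net outflow of a cell is at most its charge. By the choice of $k$, this tile system defines a potential $\Psi\in\mathcal P_N$.

*The likelihood.* The flow (8) gives an admissible configuration on $\Lambda_n$ with letters $Z$, with $\psi_i^+=\varphi_i(c)$ and $\psi_i^-=\varphi_i(c-e_i)$ in cell $c$. Hence $Q_{\Lambda_n}\ge Q_{\Lambda_n}(Z)\ge1$.

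Take $j=k^2$, which satisfies the hypothesis of Lemma 3.5.1 for large $n$. An admissible configuration on $\Lambda_j$ is determined by its grid, its letters, one $\psi$ for each cell meeting $\Lambda_j$, and two words for each cell only partly inside $\Lambda_j$. Therefore
$$\log W_j\le d\log(2k)+j^d\log M+C(j/k)^d\log R+C(j/k)^{d-1}k=j^d(\log M+o(1)).$$
Lemma 3.5.1 gives $\ell_{\Lambda_n}(\Psi,Z)\le n^d(\log M+o(1))$. Since $N=o(n)$, Lemma 3.4.1(i) gives (6).

*The loss.* Fix $g$, and let $z$ be a new uniform field. A hidden configuration may use different grids in different regions, so we treat all grids together.

For each $\theta\in\Lambda_{2k}$, the cells with corners $\theta+2kc$, $c\in\Lambda_m$, have independent charges $q^\theta(c)$ with a common mean at most $-\gamma$. By Lemma 3.7.1 and Azuma's inequality, the following event has probability at least $1-(2k)^d(m^{-2}+2e^{-cK})\ge1/2$: for every $\theta$ there is a flow $\varphi^\theta$ with
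$$\|\varphi^\theta\|_\infty\le R,\qquad q^\theta\le\operatorname{div}\varphi^\theta-\gamma/2. \tag{9}$$

Assume (9), and take any hidden configuration on $\Lambda_n$ with letters $z$. Call a bond *faulty* if it is an inadmissible bond of $\Lambda_n$ or has exactly one end in $\Lambda_n$. Let $D$ be the number of faulty bonds.

Call a cell $t+\Lambda_{2k}\subset\Lambda_n$ *sound* if all its bonds are admissible and each site $t+r$ has position $r$. Sound cells are disjoint, because the position at any site determines the corner. Let $S$ be their number. A site of $\Lambda_n$ with no faulty bond within sup-distance $2k$ lies in a sound cell, so
$$n^d\le(2k)^dS+Ck^dD. \tag{10}$$

Call a face of a sound cell *bad* if the union of the cell and its translate across that face contains a faulty bond. By disjointness, the number $b$ of bad faces is at most $CD$. Across any other face lies another sound cell of the same grid, and the two agree on the flow $\psi$ between them.

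Now sum the charges of the sound cells. Flows cancel across all faces that are not bad. By the tile constraints, the sum is at least $-Rb$. By (9), applied in each grid, it is at most $Rb-\gamma S/2$. Hence $\gamma S\le4Rb\le CRD$, and (10) gives
$$D\ge c\gamma n^d/(Rk^d).$$

At least $D-2dn^{d-1}$ bonds of $\Lambda_n$ therefore have energy $N$. There are at most $(N+1)^{n^d}$ configurations, and $Q_{\Lambda_n}\ge1$. So on the event (9),
$$n^{-d}\ell_{\Lambda_n}(\Psi,z)\ge\frac{cN\gamma}{Rk^d}-\frac{2dN}{n}-\log(N+1).$$
By (7), the right side tends to infinity. Since $\ell_{\Lambda_n}\ge0$ always and (9) has probability at least $1/2$, Lemma 3.4.1(v) gives $F(\Psi)\to\infty$. Together with (6), this proves the theorem. □
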